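\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage[lmargin=2cm,rmargin=2cm,tmargin=2cm,bmargin=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\F}{\mathbf{F}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\e}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\E}{\mathbf{E}}
\newcommand{\ketbra}[2]{| #1 \rangle \langle #2 |}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\ket}[1]{| #1 \rangle}

\title{Interaction and Sparsification of LOCC Measurements}
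\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether a measurement performed by local operations and classical communication (LOCC) can be replaced by an LOCC measurement with few outcomes, at the price of a constant factor in its distinguishability norm. For local measurements and for separable measurements on $\C^d\otimes\C^d$, the analogous task needs only $O(d^4)$ outcomes.

For LOCC the answer is negative. For every fixed $0<\kappa<1$ and large $d$, we construct an LOCC measurement such that any LOCC measurement retaining a fraction $\kappa$ of its norm has at least $\exp(d^{\gamma})$ outcomes, where $\gamma=\gamma(\kappa)>0$, however much communication it uses. The exponent $\gamma$ tends to $1$ as $\kappa\to1$, and no exponent larger than $1$ is possible.

We also show that each round costs one factor of $d$. For a fixed number $r\geq2$ of rounds and a fixed relative error $\e\leq c/r$, the number of outcomes needed in the worst case lies between $d^{r-o(1)}$ and $d^{r+3+o(1)}$.
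\end{abstract}

\maketitle

\section*{Introduction}

The performance of a quantum measurement, or POVM, in all binary state discrimination problems is summarized by its distinguishability norm \cite{MWW}. Aubrun and Lancien \cite{AL} observed that this norm is the support function of a zonoid. They deduced that every POVM can be sparsified: nearly the same norm is achieved with a number of outcomes polynomial in the dimension. They also proved that a tensor product of POVMs can be sparsified by another tensor product. Two distant parties who do not communicate therefore never need many outcomes.

In this paper we let the parties communicate. Their measurement is then an LOCC POVM, and a sparsification is useful to them only if it is again LOCC. The zonoid approach selects and reweights a few elements of the POVM, and gives no protocol implementing the result. We show that this obstacle cannot be circumvented. On $\C^d\otimes\C^d$, retaining any fixed fraction of the norm may require a number of outcomes exponential in a power of $d$ (Theorem \ref{theorem:main}). For $r$-round protocols and small enough error, we determine the exponent of $d$ up to an additive constant (Theorem \ref{theorem:rounds}).

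The mechanism behind the lower bounds is that a distinguishability norm can remember the \emph{order} in which a protocol acquires information. We design POVMs whose norm forces any competing protocol to determine many random labels one after another. Each of these labels is then unpredictable given the past, and the final outcome has to record them all.

Section \ref{section:LOCC} describes LOCC POVMs in terms of martingales. Section \ref{section:results} states the results and compares them with earlier work; see Table \ref{table:classes} for a summary. Section \ref{section:order} presents the tools and the examples. The lower bounds are proved in Sections \ref{section:small-error}, \ref{section:any-factor} and \ref{section:ordering-proof}, and the upper bounds in Section \ref{section:upper}.

\subsection*{Notation}

We write $C,c,C_0,\dots$ for positive absolute constants, which may differ from line to line. Logarithms are natural. For a function on a finite set, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to the counting measure. For an operator they are the Schatten norms. The abbreviation ``h.c.'' stands for the adjoint of the preceding term. In a sum $\sum\pm x_i$ the signs are independent and uniform, and we often use the bound $\E|\sum\pm x_i|\leq\|x\|_2$.

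\section{LOCC POVMs and martingales}\label{section:LOCC}

\subsection{Protocols}

A POVM with $N$ outcomes is a family $\M=(M_j)_{1\leq j\leq N}$ of positive operators with sum $\Id$. Its distinguishability norm is the seminorm defined on Hermitian operators by
\[ \|\Delta\|_{\M}=\sum_{j=1}^N|\tr(\Delta M_j)|. \]
Suppose that Alice and Bob hold finite-dimensional spaces $H_A$ and $H_B$. We use the usual description of their protocols by trees; see \cite{CLMOW} for background.

\begin{definition}
A \emph{protocol} is a finite rooted tree whose nodes $x$ carry pairs $(E_x,F_x)$ of nonzero positive operators on $H_A$ and $H_B$. The root carries $(\Id,\Id)$. Each internal node belongs to one of the parties. If $x$ belongs to Alice, its children $y$ satisfy $\sum_yE_y=E_x$ and $F_y=F_x$, and symmetrically for Bob. The protocol has \emph{$r$ rounds} if its depth is at most $r$.

An \emph{LOCC POVM} with $N$ outcomes is given by a protocol and a map $J$ from its leaves to $\{1,\dots,N\}$. Its elements are $M_j=\sum_{J(x)=j}E_x\otimes F_x$.
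\end{definition}

Thus one-way LOCC corresponds to $r=2$. Since leaves may be merged, a bound on $N$ puts no restriction on the size of the tree.

\subsection{The martingales of a protocol}\label{subsection:martingales}

After adding trivial moves, we may assume that all leaves have the same depth $T$. Fix invertible states $\rho_A$ and $\rho_B$, called the \emph{reference states}. A \emph{run} of the protocol is the random path $x_0,\dots,x_T$ from the root which visits each node $x$ with probability $\tr(\rho_AE_x)\tr(\rho_BF_x)$. Set
\[ \alpha_t=\frac{E_{x_t}}{\tr(\rho_AE_{x_t})},\qquad \beta_t=\frac{F_{x_t}}{\tr(\rho_BF_{x_t})}. \]
These are positive martingales starting from $\Id$, and $\tr(\rho_A\alpha_t)=\tr(\rho_B\beta_t)=1$. Only one of them changes at each step, so they form a bimartingale in the sense of Aumann and Hart \cite{AH}. In particular $\alpha_t\otimes\beta_t$ is also a martingale. Viewing the outcome $J=J(x_T)$ as a random variable, we have
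\begin{equation}\label{eq:norm}
\|\Delta\|_{\M}=\E\big|\E\left[\tr(\Delta\,(\alpha_T\otimes\beta_T))\mid J\right]\big|.
\end{equation}

\section{Sparsifying LOCC POVMs}\label{section:results}

\subsection{Local and separable POVMs}

Given $0<\kappa<1$, we say that $\M'$ \emph{$\kappa$-dominates} $\M$ if $\|\cdot\|_{\M'}\geq\kappa\|\cdot\|_{\M}$. This is one half of the two-sided approximation considered in \cite{AL}, so our lower bounds also apply to two-sided approximation.

Let $\M=(M_i)$ be a POVM on $\C^d\otimes\C^d$. Talagrand's theorem \cite{Talagrand}, on which \cite[Theorem 4.4]{AL} relies, was recently improved by Reis and Rothvoss \cite{RR}. Their result gives weights $t_i\geq0$, of which $O(d^4/\e^2)$ are nonzero, such that
\[ (1-\e)\|\Delta\|_{\M}\leq\sum_it_i|\tr(\Delta M_i)|\leq\|\Delta\|_{\M} \]
for all $\Delta$. By the second inequality, $S=\sum t_iM_i$ lies in the zonotope $\sum_i[-M_i,M_i]$. Hence $\Id-S$ is a nonnegative combination of the $M_i$, and we may add it as a last outcome. It follows that a separable POVM is $(1-\e)$-dominated by a separable POVM with $O(d^4/\e^2)$ outcomes. By the tensorization argument of \cite[Proposition 5.1]{AL}, a local POVM $\M_1\otimes\M_2$ is $(1-\e)$-dominated by a local POVM with $O(d^4/\e^4)$ outcomes.

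\subsection{Arbitrary LOCC POVMs}

The class LOCC lies between these two classes. Let $N(d,\kappa)$ be the least $N$ such that every LOCC POVM on $\C^d\otimes\C^d$ is $\kappa$-dominated by an LOCC POVM with at most $N$ outcomes.

\begin{theorem}\label{theorem:main}
For every $0<\kappa<1$ there is $\gamma(\kappa)>0$ such that, for all $d\geq d_0(\kappa)$,
\[ \exp\big(d^{\gamma(\kappa)}\big)\leq N(d,\kappa)\leq\exp(Cd\log d). \]
Moreover, for $0<\e\leq c$ one can take $\gamma(1-\e)=1-C\e\log(1/\e)$.
\end{theorem}

The upper bound comes from a net in the set of pure product states. The theorem says that, for small $\e$, this naive discretization has nearly the right exponent.

\subsection{Protocols with a bounded number of rounds}

Define $N_r(d,\kappa)$ like $N(d,\kappa)$, except that the POVM to be dominated has $r$ rounds. The dominating POVM may still use any number of rounds.

\begin{theorem}\label{theorem:rounds}
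Let $d,r\geq2$ and $0<\e<1$.
\begin{enumerate}
\item[(i)] Every $r$-round LOCC POVM on $\C^d\otimes\C^d$ is $(1-\e)$-dominated by an $r$-round LOCC POVM with at most $(\e^{-1}r\log d)^{Cr}\,d^{r+3}$ outcomes.
\item[(ii)] If $\e\leq c/r$, then $N_r(d,1-\e)\geq(r\log d)^{-Cr}\,d^r$.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|}
\hline
Class of POVMs on $\C^d\otimes\C^d$ & Outcomes needed for $\kappa$-domination within the class\\
\hline
Local & $O(d^4)$ \cite{AL,RR}\\
\hline
LOCC with $r$ rounds, $\kappa\geq1-c/r$ & between $d^{r-o(1)}$ and $d^{r+3+o(1)}$\\
\hline
LOCC & between $\exp(d^{\gamma(\kappa)})$ and $\exp(Cd\log d)$\\
\hline
Separable, or unrestricted & $O(d^4)$ \cite{AL,RR}\\
\hline
\end{tabular}
\medskip
\caption{Worst-case size of a sparsification, for fixed $\kappa$ and $r$}
\label{table:classes}
\end{table}

Each lower bound uses the inequality $\|\Delta\|_{\M'}\geq\kappa\|\Delta\|_{\M}$ only for a finite set of operators $\Delta$, independent of $\M'$. Up to the values of the constants, these bounds therefore remain true when $\M'$ is a limit of LOCC POVMs with $N$ outcomes. This covers protocols with infinitely many rounds.

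The two theorems also imply that retaining a fraction $\kappa$ of the norm may require $d^{\gamma(\kappa/2)/2}$ rounds for large $d$, whatever the number of outcomes. Indeed, applying Theorem \ref{theorem:rounds}(i) with $\e=1/2$ to a shorter protocol would contradict the lower bound on $N(d,\kappa/2)$.

The closest earlier results that we know are due to Leung, Winter and Yu \cite{LWY} and to Cohen \cite{Cohen}, following \cite{CLMOW}. They bound the number of outcomes of each local measurement. In particular, an $r$-round protocol is a mixture of protocols with at most $d^{2r}$ leaves each \cite{LWY}. Theorem \ref{theorem:rounds} shows that for distinguishability norms the cost of a round is $d$ rather than $d^2$, and that it cannot be reduced further by redesigning the protocol or by merging leaves. As for lower bounds, Xin and Duan \cite{XD} found states whose perfect discrimination takes $2d-2$ rounds. That result concerns zero error, and the measurement in question has only $O(d^2)$ outcomes.

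We do not know whether $\gamma(\kappa)$ can be taken independent of $\kappa$, nor where the true exponent lies between $r$ and $r+3$.

\section{The order in which a protocol learns}\label{section:order}

\subsection{Registers}

Our constructions depend on a number $K\geq2$ and on a power of two $m$. We set
\[ W=2K\log m,\qquad\Theta=4W^3K^8, \]
and we always assume that $m\geq4$ and $m>\Theta^2$. Let $\F$ be the field with $m$ elements. Fix a family $\Lambda$ of $\lceil2\Theta^2\log m\rceil$ elements of $\F$ such that
\begin{equation}\label{eq:bias}
\E_\lambda\chi(\lambda)\leq1/\Theta\quad\text{for every nontrivial additive character }\chi:\F\to\{-1,1\}.
\end{equation}
Here $\E_\lambda$ is the average over $\Lambda$, and repeated elements are regarded as distinct. This is a small-bias family \cite{NN}. A random family satisfies \eqref{eq:bias} with positive probability, by Hoeffding's inequality and a union bound.

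Consider any protocol, with any reference states. A \emph{register} of Alice is a family of martingales
\[ p_t(a)=\tr(X_a\alpha_t),\quad a\in\F,\qquad\text{where }X_a\geq0\text{ and }\tr X_a=1/m. \]
Registers of Bob are defined with $\beta_t$. For a register $p$ and a label $a\in\F$, introduce the stopping times
\[ \sigma(p,a)=\inf\{t:p_t(a)\geq\Theta/m\},\qquad\tau(p,a)=\inf\{t:p_t(a)\geq1/\Theta\}, \]
with $\inf\emptyset=\infty$. We have $1\leq\sigma\leq\tau$. Informally, the protocol starts learning the label $a$ at time $\sigma$ and has learnt it at time $\tau$. We write
\[ (q,b)\prec(p,a)\quad\text{if}\quad\tau(q,b)<\sigma(p,a)\ \text{ and }\ \tau(p,a)\leq T. \]
This is a random strict partial order. The next lemma relates its chains to the number of outcomes.

\begin{lemma}\label{lemma:chains}
Let $\ell\geq2$. Suppose that to each of the $N$ outcomes of an LOCC POVM we attach at most $R$ sequences $(p^1,a_1),\dots,(p^\ell,a_\ell)$. The probability that some sequence attached to $J$ satisfies $(p^1,a_1)\prec\dots\prec(p^\ell,a_\ell)$ is at most $NR\,(\Theta^2/m)^\ell$.
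\end{lemma}

\begin{proof}
Fix a sequence, with stopping times $\sigma_k,\tau_k$, and put $\tau_0=0$. Let $\mathcal E_k$ be the event that $\tau_{i-1}<\sigma_i$ and $\tau_i\leq T$ for all $1\leq i\leq k$. The event $\mathcal E_{k-1}\cap\{\tau_{k-1}<\sigma_k\}$ is determined at time $\tau_{k-1}$, and on this event $p^k_{\tau_{k-1}}(a_k)<\Theta/m$. By the maximal inequality for nonnegative martingales, $p^k(a_k)$ then reaches $1/\Theta$ with conditional probability at most $\Theta^2/m$. Hence $\P(\mathcal E_\ell)\leq(\Theta^2/m)^\ell$. A union bound over the at most $NR$ sequences completes the proof.
\end{proof}

Say that $(p,a)$ is \emph{present} if $p_T(a)\geq1/K$. Our key proposition deduces an order relation from information available at the end of the run. It makes no assumption on the protocol. Its proof is deferred to Section \ref{section:ordering-proof}.

\begin{proposition}\label{proposition:ordering}
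Let $q$ be a register of one party, and let $p$ and $(p^\lambda)_{\lambda\in\Lambda}$ be registers of the other party. Choose $\lambda\in\Lambda$ uniformly, independently of the run. With probability at least $1-4/K$, the following holds for all $a,b\in\F$: if $(q,b)$, $(p,a)$ and $(p^\lambda,a+\lambda b)$ are present, then $(q,b)\prec(p,a)$.
\end{proposition}

Stopping an LOCC protocol when it first gains some information is an idea of Bennett et al.\ \cite{Bennett}. Comparisons between such stopping times also appear in the study of secure two-party computation \cite{MPR}.

\subsection{The POVM associated to a graph}

Let $r\geq2$, and let $\Gamma$ be a set of directed edges $(u,v)$, where $1\leq u<v\leq r$ and $u,v$ have opposite parities. Odd vertices belong to Alice and even vertices to Bob. We introduce two kinds of \emph{blocks}. Each vertex $v$ is a \emph{primary} block. Each triple $(u,v,\lambda)$, with $(u,v)\in\Gamma$ and $\lambda\in\Lambda$, is a \emph{secondary} block, and belongs to the owner of $v$.

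The space of each party has an orthonormal basis $\ket{i,a}$, where $i$ is a block of that party and $a\in\F$. Thus
\begin{equation}\label{eq:dimension}
\dim H_A,\ \dim H_B\leq(r+|\Gamma||\Lambda|)\,m.
\end{equation}
Let $a_1,\dots,a_r$ be independent and uniform in $\F$, and put $a_{(u,v,\lambda)}=a_v+\lambda a_u$. Give each block $i$ an independent uniform sign $s_i$, and set
\[ \psi=\sum_{i\text{ block of Alice}}s_i\ket{i,a_i},\qquad\phi=\sum_{i\text{ block of Bob}}s_i\ket{i,a_i}. \]
The POVM $\M_\Gamma$ has one outcome for each value $\omega$ of the labels and signs, with element $m^2\,\P(\omega)\,\ketbra{\psi}{\psi}\otimes\ketbra{\phi}{\phi}$. Therefore
\begin{equation}\label{eq:norm-graph}
\|\Delta\|_{\M_\Gamma}=m^2\E|\bra{\psi\otimes\phi}\Delta\ket{\psi\otimes\phi}|.
\end{equation}

\begin{lemma}
$\M_\Gamma$ is an $r$-round LOCC POVM.
\end{lemma}

\begin{proof}
In round $v$, the owner of $v$ announces $a_v$. Each party also announces its signs in its last round. At each node, define Alice's operator as the conditional expectation of $m\ketbra{\psi}{\psi}$ given all announcements so far, multiplied by the probability of her own announcements. Define Bob's operator likewise. The summation rule for the party who moves is then clear.

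It remains to see that Alice's operator starts at $\Id$ and is not changed by Bob's moves, the other case being symmetric. After her last round, $\psi$ is determined. Before that round, the conditional expectation is diagonal, because the signs average out. On a block $i=v$ or $i=(u,v,\lambda)$, it equals $m\ketbra{i,a_i}{i,a_i}$ if $a_v$ has been announced. Otherwise it equals the identity, since $a_i$ is uniform given $a_1,\dots,a_{v-1}$.
\end{proof}

A lower bound proved on $H_A\otimes H_B$ remains valid on $\C^d\otimes\C^d$ whenever $d\geq\dim H_A,\dim H_B$. Indeed, applying unital positive maps to the local operators turns protocols into protocols, after deleting zero nodes. We extend the example by the maps $E\mapsto E\oplus\tr(\rho E)\Id$, where $\rho$ is any state, and compress any competing POVM back to $H_A\otimes H_B$.

\subsection{The tree graph}

The vertices of the graph $\Gamma_h$ are the $r=2^{h+1}-1$ binary words of length at most $h$. They are numbered in infix order: a word $y$ comes after the words beginning with $y0$ and before those beginning with $y1$. The words of length $h$ occupy exactly the odd positions, so they belong to Alice.

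For $x\in\{0,1\}^h$ and $1\leq j\leq h$, an edge $e(x,j)$ joins $x$ and its prefix $x_{<j}=x_1\cdots x_{j-1}$. This edge leaves $x$ if $x_j=0$, and enters $x$ if $x_j=1$.

We will use the fact that $\Gamma_h$ keeps long paths after a small fraction of its edges is deleted. Graphs with this property go back to \cite{EGS,Schnitger}. Here it follows from a guessing bound, a form of the argument for the one-way communication complexity of comparing two integers \cite{MNSW}.

\begin{lemma}\label{lemma:guessing}
Let $\Sigma$ be a finite alphabet and let $\mu$ be a map on $\Sigma^h$ taking at most $R$ values, called messages. For each message $w$ and each word $y$ of length less than $h$, let $G(w,y)\subset\Sigma$ have at most $\theta|\Sigma|$ elements, where $\theta\leq1$. If $x$ is uniform in $\Sigma^h$, then for every $u$,
\[ \P\big(x_j\in G(\mu(x),x_{<j})\text{ for at least }u\text{ indices }j\big)\leq R\ \P(\mathrm{Bin}(h,\theta)\geq u). \]
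\end{lemma}

\begin{proof}
For a fixed message $w$, the event $x_j\in G(w,x_{<j})$ has probability at most $\theta$ given $x_{<j}$. The number of such $j$ is thus stochastically dominated by the binomial law. Take a union bound over $w$.
\end{proof}

\section{Proof of the lower bounds for small error}\label{section:small-error}

In this section $0<\e\leq1/4$ and $K=1/\e$. Let $\M'$ be an LOCC POVM with $N$ outcomes which $(1-\e)$-dominates $\M_\Gamma$. We run its protocol with maximally mixed reference states. Each block $i$ of Alice defines a register $p^i_t(a)=\frac1m\bra{i,a}\alpha_t\ket{i,a}$, and similarly for Bob.

\begin{proposition}\label{proposition:rigidity}
There are labels $A_1,\dots,A_r\in\F$, depending only on $J$, such that every edge $(u,v)\in\Gamma$ satisfies
\[ \P\big((p^u,A_u)\prec(p^v,A_v)\big)\geq1-C_0\e. \]
\end{proposition}

When this event occurs, we say that the edge is \emph{respected}.

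\begin{proof}
Put $w_i=\|p^i_T\|_1$. We have $\E w_i=1$, and on every run the average of $w_i$ over the blocks of one party equals $1$. We compare \eqref{eq:norm} with \eqref{eq:norm-graph} for three kinds of operators $\Delta$. We write them for Alice's blocks; the roles of the parties can be exchanged.

\emph{The weights are close to $1$.} For distinct blocks $i,i'$, take
\[ \Delta=\sum_{a,a'}\pm\big(\ketbra{i,a}{i',a'}+\mathrm{h.c.}\big)\otimes\rho_B. \]
Since $\bra\phi\rho_B\ket\phi=1/m$, we have $\|\Delta\|_{\M_\Gamma}=2m$. Positivity of $\alpha_T$ gives $|\bra{i,a}\alpha_T\ket{i',a'}|^2\leq m^2p^i_T(a)p^{i'}_T(a')$. The average of $\|\Delta\|_{\M'}$ over the signs is therefore at most $2m\E\sqrt{w_iw_{i'}}$. So $\E\sqrt{w_iw_{i'}}\geq1-\e$, which also holds for $i'=i$. Averaging over $i'$ and using concavity of the square root, we get $\E\sqrt{w_i}\geq1-\e$, that is,
\begin{equation}\label{eq:flat}
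\E(\sqrt{w_i}-1)^2\leq2\e.
\end{equation}

\emph{The outcome determines the labels.} Take $\Delta=\sum_a\pm\ketbra{i,a}{i,a}\otimes\rho_B$, for which $\|\Delta\|_{\M_\Gamma}=m$. With $P=\E[p^i_T\mid J]$, averaging over the signs gives $\E\|P\|_2\geq1-\e$. Since $2\|P\|_2\leq\|P\|_1+\|P\|_\infty$, it follows that $\E\|P\|_\infty\geq1-2\e$. Let $A_i$ be a point where $P$ is maximal. Then $\E[w_i-p^i_T(A_i)]\leq2\e$. By this inequality, \eqref{eq:flat} and Markov's inequality,
\begin{equation}\label{eq:label}
\P\big(p^i_T(A_i)<1/2\big)\leq\P(w_i<3/4)+\P\big(w_i-p^i_T(A_i)>1/4\big)\leq C\e.
\end{equation}

\emph{The labels satisfy the linear relations.} For a secondary block $i=(u,v,\lambda)$, take
\[ \Delta=\sum_{a,b}\big(\ketbra{v,a}{i,a+\lambda b}+\mathrm{h.c.}\big)\otimes\ketbra{u,b}{u,b}. \]
Now $\|\Delta\|_{\M_\Gamma}=2m^2$, while $\|\Delta\|_{\M'}\leq2m^2\E\sum_{a,b}p^u_T(b)\sqrt{p^v_T(a)p^i_T(a+\lambda b)}$. As $\alpha_t\otimes\beta_t$ is a martingale, $\E w_uw_v=\E w_uw_i=1$. Hence
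\[ \E\sum_{a,b}p^u_T(b)\Big(\sqrt{p^v_T(a)}-\sqrt{p^i_T(a+\lambda b)}\Big)^2\leq2\e. \]
If $p^u_T(A_u)\geq1/2$, $p^v_T(A_v)\geq1/2$ and $p^i_T(A_v+\lambda A_u)<1/4$, then this sum exceeds $1/50$. Together with \eqref{eq:label}, this shows that for each $\lambda$ the three pairs $(p^u,A_u)$, $(p^v,A_v)$ and $(p^{(u,v,\lambda)},A_v+\lambda A_u)$ are present with probability at least $1-C\e$. We conclude by Proposition \ref{proposition:ordering}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:rounds}(ii)]
By monotonicity we may take $\e=c/r$, with $c\leq1/2$ and $C_0c\leq1/2$. Let $\Gamma$ be the path $1\to2\to\dots\to r$. With probability at least $1/2$, all its edges are respected. Lemma \ref{lemma:chains} with $R=1$ and $\ell=r$ then gives
\[ N\geq\tfrac12(m/\Theta^2)^r. \]
For $m\leq d$, both $\Theta^2$ and $r+|\Gamma||\Lambda|$ are at most $Q=(r\log d)^{C_1}$. If $d\leq4Q^2$, the claimed bound is at most $1$ for a suitable $C$. Otherwise let $m$ be the largest power of two not exceeding $d/Q$. Then $m>2Q\geq\Theta^2$, the dimensions in \eqref{eq:dimension} are at most $d$, and $N\geq\frac12\big(d/(2Q^2)\big)^r$.
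\end{proof}

\begin{proof}[Proof of the last assertion of Theorem \ref{theorem:main}]
Let $\delta$ be the binary entropy of $4C_0\e$, in bits. We have $\delta\leq C\e\log(1/\e)$, and we assume $\e$ small enough that $4C_0\e<1/2$ and $\delta<1/4$. Take $\Gamma=\Gamma_h$ and $m=2^{\lceil2\delta h\rceil}$, with $h$ large in terms of $\e$.

With probability at least $1/2$, at most a fraction $2C_0\e$ of the edges fail to be respected. Fix such a run. Let $\mu(v)$ be the largest number of vertices on a directed path of respected edges ending at $v$. If $e(x,j)$ is respected, then $x_j=1$ exactly when $\mu(x)>\mu(x_{<j})$. For at least half of the words $x$, this rule guesses at least $(1-4C_0\e)h$ letters correctly. Lemma \ref{lemma:guessing} with $\theta=1/2$ yields
\[ \tfrac12\leq(\max\mu)\,2^{-(1-\delta)h}. \]
So there is a path of respected edges with $\ell=\lceil2^{(1-\delta)h-1}\rceil$ vertices.

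A directed path is determined by its set of vertices. Lemma \ref{lemma:chains} with $R=\binom r\ell\leq(er/\ell)^\ell$ therefore gives
\[ \tfrac12\leq N\big(4e\,2^{\delta h}\,\Theta^2/m\big)^\ell\leq Ne^{-\ell} \]
for large $h$, since $\Theta$ grows polynomially in $h$. For the same reason, the dimensions in \eqref{eq:dimension} are at most $2^{(1+3\delta)h}$. Given a large $d$, choose the largest $h$ for which this is at most $d$. Since $\frac{1-\delta}{1+3\delta}>1-4\delta$, we obtain $N\geq\exp(d^{1-4\delta})$.
\end{proof}

\section{Proof of the lower bound in Theorem \ref{theorem:main}}\label{section:any-factor}

When $\kappa$ is small, a competitor can treat the three kinds of operators from Section \ref{section:small-error} separately, and can give up most edges. We therefore pass to a tensor power of $\M_{\Gamma_h}$, on which a single operator checks weights, labels and many edges at once. Most tensor factors receive independent dummy questions, a device familiar from two-prover games \cite{FK}.

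Fix $0<\kappa<1$, and define constants depending only on $\kappa$:
\[ n=\lceil8/\kappa\rceil,\quad B=6n^2,\quad\theta=\frac{\kappa^2}{16B^2},\quad\delta=\frac{\theta^2}{B^3},\quad\nu=\lceil B/\delta\rceil,\quad\eta=\frac{\kappa^2}{32B^4}. \]
Choose an integer $k$ with $\nu^22^{-k}\leq2^{-2/\eta}$, and set $K=\max(1/\delta,4k/\eta)$. Let $h$ be large in terms of $\kappa$, and let $m=2^{2nkh}$. Our example is the LOCC POVM
\[ \M=\M_{\Gamma_h}^{\otimes nk}. \]
Its $nk$ factors are called \emph{copies}, and are divided into $n$ \emph{groups} of size $k$. Let $\M'$ be an LOCC POVM with $N$ outcomes which $\kappa$-dominates $\M$. We will prove that
\begin{equation}\label{eq:goal}
N\geq\eta\,e^\ell,\qquad\text{where }\ell=\lfloor2^{h/(2k\nu)}\rfloor.
\end{equation}
By \eqref{eq:dimension}, the local dimensions are at most $2^{C(\kappa)h}$. So \eqref{eq:goal} implies the lower bound in Theorem \ref{theorem:main}.

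\subsection{Sectors and tests}

A \emph{sector} $I$ of Alice is a choice of one of her blocks in each copy. It is \emph{primary} if all these blocks are primary. We identify it with the span of the corresponding basis vectors $\ket{I,\ba}$, $\ba\in\F^{nk}$. Set
\[ P^I_t(\ba)=m^{-nk}\bra{I,\ba}\alpha_t\ket{I,\ba},\qquad w_I=\|P^I_T\|_1. \]
The marginal of $P^I_t$ on a copy $l$ is a register, denoted $p^{I,l}$. The marginal of $P^I_T$ on a group $g$ is a function on $\F^k$, denoted $P^{I,g}$. We use the same notation for sectors $L$ of Bob.

A \emph{query} $c$ to a group consists of one level $j\in\{1,\dots,h\}$ and, for each copy $l$ in the group, a word $x^l\in\{0,1\}^h$ and an element $\lambda_l\in\Lambda$. If $e(x^l,j)=(u,v)$, the \emph{source blocks} in copy $l$ are $u$ and $v$, and the \emph{target blocks} are $u$ and $(u,v,\lambda_l)$. Each of these two pairs contains one block of each party. The maps $(a_u,a_v)\mapsto(a_u,a_v+\lambda_la_u)$ combine into a bijection $\Phi_c$ of $\F^k\times\F^k$. It sends labels of source blocks to labels of target blocks, with Alice's labels listed first.

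A sequence $\bc=(c_1,\dots,c_n)$ of queries, one for each group, thus determines source sectors $I(\bc),L(\bc)$ and target sectors $I'(\bc),L'(\bc)$. Source sectors are primary and do not depend on the elements $\lambda_l$.

We take as $\rho_A$ the average of three states: the maximally mixed state on Alice's whole space, the mean over uniform $\bc$ of the maximally mixed state on $I(\bc)$, and the same mean for $I'(\bc)$. We define $\rho_B$ similarly. Since $\tr(\rho_A\alpha_T)=\tr(\rho_B\beta_T)=1$, on every run
\begin{equation}\label{eq:mean-weights}
\E_\bc w_{I(\bc)},\quad\E_\bc w_{L(\bc)},\quad\E_\bc w_{I'(\bc)},\quad\E_\bc w_{L'(\bc)}\quad\text{are at most }3.
\end{equation}

A \emph{test} is a triple $(g,\bc,\bc')$ with $c'_g=c_g$. We draw it independently of the run: the group $g$, the queries in $\bc$ and the remaining queries in $\bc'$ are independent and uniform. Any real functions $f,f'$ satisfy
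\begin{equation}\label{eq:mixing}
\E f(\bc)f'(\bc')\leq\E f\,\E f'+\tfrac1n\sqrt{\E f^2\,\E f'^2}.
\end{equation}
Indeed, with $f_g=\E[f\mid c_g]-\E f$ and $f'_g$ defined likewise, the left-hand side equals $\E f\,\E f'+\frac1n\sum_g\E f_gf'_g$. By orthogonality $\sum_g\E f_g^2\leq\E f^2$, and \eqref{eq:mixing} follows from the Cauchy--Schwarz inequality.

Given a test, we abbreviate $I=I(\bc)$, $L=L(\bc)$, $I'=I'(\bc')$, $L'=L'(\bc')$ and $\Phi=\Phi_{c_g}$.

\subsection{Using the domination}

Fix a test. Let $\mathcal R$ be the set of pairs $(z,z')$ of basis vectors of $I\otimes L$ and $I'\otimes L'$ whose labels in the group $g$ satisfy $z'_g=\Phi(z_g)$. Consider
\[ \Delta=\sum_{(z,z')\in\mathcal R}\pm\big(\ketbra{z}{z'}+\mathrm{h.c.}\big). \]
An element of $\M$ is built from a tensor product of $nk$ vectors $\psi\otimes\phi$. This vector has exactly one nonzero coordinate in $I\otimes L$ and exactly one in $I'\otimes L'$. Both equal $\pm1$, and they form a pair in $\mathcal R$. Hence $\|\Delta\|_{\M}=2m^{2nk}$.

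Define $\xi:\mathcal R\to\C$ by $\xi(z,z')=m^{-2nk}\bra z\alpha_T\otimes\beta_T\ket{z'}$. Averaging \eqref{eq:norm} over the signs, we find that for every test
\begin{equation}\label{eq:xi}
\E\big\|\E[\xi\mid J]\big\|_2\geq\kappa.
\end{equation}
For $\zeta=(\ba,\bb)\in\F^k\times\F^k$, write $\Phi(\zeta)=(\ba',\bb')$, and let $\xi_\zeta$ be the restriction of $\xi$ to the pairs with $z_g=\zeta$. By positivity of $\alpha_T\otimes\beta_T$,
\[ \|\xi_\zeta\|_2\leq Z(\zeta):=\sqrt{P^{I,g}(\ba)\,P^{L,g}(\bb)\,P^{I',g}(\ba')\,P^{L',g}(\bb')}. \]
Since $\Phi$ is a bijection, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:Z}
\|\xi\|_2\leq\|Z\|_1\leq\sqrt{w_Iw_Lw_{I'}w_{L'}}.
\end{equation}

From now on, probabilities refer to both the run and the test, and conditional expectations given $J$ are taken for a fixed test. Let $\mathcal B$ be the event that the four weights in \eqref{eq:Z} are at most $B$. We first show that its complement contributes little.

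Fix a run, and put $f(\bc)=\sqrt{w_{I(\bc)}w_{L(\bc)}}$ and $f'(\bc)=\sqrt{w_{I'(\bc)}w_{L'(\bc)}}$. By \eqref{eq:mean-weights}, the set $\mathcal H$ of those $\bc$ for which a source weight exceeds $B$ has measure at most $6/B=1/n^2$. Applying \eqref{eq:mixing} to $f\one_{\mathcal H}$ and $f'$ bounds the mean of $f(\bc)\one_{\mathcal H}(\bc)f'(\bc')$ by $\frac2n(\E_\bc f^2\,\E_\bc f'^2)^{1/2}$. Large target weights are handled in the same way. Both $\E_\bc f^2$ and $\E_\bc f'^2$ have mean $1$ over the run, because $\alpha_t\otimes\beta_t$ is a martingale. Consequently
\begin{equation}\label{eq:heavy}
\E\big[\|\xi\|_2\one_{\mathcal B^c}\big]\leq4/n\leq\kappa/2.
\end{equation}

Let $Y=Z\one_{\mathcal B}$ and $\bar Y=\E[Y\mid J]$. We have $\|\E[\xi_\zeta\one_{\mathcal B}\mid J]\|_2\leq\bar Y(\zeta)$ for each $\zeta$. So \eqref{eq:xi} and \eqref{eq:heavy} give $\E\|\bar Y\|_2\geq\kappa/2$, and therefore
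\[ \E\sum_\zeta Y(\zeta)\bar Y(\zeta)=\E\|\bar Y\|_2^2\geq\kappa^2/4. \]
By \eqref{eq:Z}, $\|Y\|_1$ and $\|\bar Y\|_1$ are at most $B^2$. The sum is thus at most $B^4$, and the terms with $\min(Y(\zeta),\bar Y(\zeta))<\theta$ contribute at most $2\theta B^2=\kappa^2/8$. It follows that
\begin{equation}\label{eq:witness}
\P\big(\text{there is }\zeta\text{ with }Y(\zeta)\geq\theta\text{ and }\bar Y(\zeta)\geq\theta\big)\geq\frac{\kappa^2}{8B^4}=4\eta.
\end{equation}

\subsection{Finding a long chain}

For a primary sector $S$ of either party and a group $g$, define the list
\[ \mathcal L_{S,g}=\big\{\ba\in\F^k:\E[P^{S,g}(\ba)\one_{\{w_S\leq B\}}\mid J]\geq\delta\big\}. \]
It depends on the run only through $J$, and has at most $\nu$ elements.

Let $\zeta=(\ba,\bb)$ be as in \eqref{eq:witness}. We always have $Y(\zeta)^2\leq B^3P^{I,g}(\ba)\one_{\{w_I\leq B\}}$. By Jensen's inequality, $\bar Y(\zeta)\geq\theta$ then implies $\ba\in\mathcal L_{I,g}$. Similarly $\bb\in\mathcal L_{L,g}$. Moreover, $Y(\zeta)\geq\theta$ forces each of the four factors of $Z(\zeta)^2$ to be at least $\delta\geq1/K$. So in each copy of the group $g$, the labels prescribed by $\zeta$ and $\Phi(\zeta)$ are present for the corresponding registers.

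Consider a copy $l$ of the group $g$, with $e(x^l,j)=(u,v)$, and condition on the whole test except $\lambda_l$. We apply Proposition \ref{proposition:ordering} to the following registers in copy $l$: $q$ comes from the source sector containing $u$, $p$ from the source sector containing $v$, and $p^\lambda$ from the target sector containing $(u,v,\lambda)$ when $\lambda_l=\lambda$. The $k$ exceptional events have total probability at most $4k/K\leq\eta$. Hence the following event has probability at least $3\eta$.
\begin{itemize}
\item[$(*)$] There are $\ba\in\mathcal L_{I,g}$ and $\bb\in\mathcal L_{L,g}$ such that, for every copy $l$ of the group $g$, we have $(p^{I,l},a_l)\prec(p^{L,l},b_l)$ if $x^l_j=0$, and $(p^{L,l},b_l)\prec(p^{I,l},a_l)$ if $x^l_j=1$.
\end{itemize}

Let $\mathcal S$ be the set of all pairs $(p^{S,l},a_l)$, where $S$ is a primary sector, $g$ is a group, $\ba\in\mathcal L_{S,g}$ and $l$ is a copy in $g$. This set is determined by $J$. Each party has at most $2^{nkh}=\sqrt m$ primary sectors, so $|\mathcal S|\leq2nk\nu\sqrt m$. For large $h$, Lemma \ref{lemma:chains} gives
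\begin{equation}\label{eq:long-chain}
\P(\mathcal S\text{ contains a chain of }\ell\text{ pairs})\leq N\big(2nk\nu\,\Theta^2/\sqrt m\big)^\ell\leq Ne^{-\ell}.
\end{equation}

Now fix a run for which there is no such chain. Assign to each element of $\mathcal S$ its \emph{height}, the largest size of a chain in $\mathcal S$ ending there. Heights lie in $\{1,\dots,\ell-1\}$ and increase strictly along $\prec$. Fix also $g$ and the queries of $\bc$ other than $c_g$. We view the $k$ words in $c_g$ as a single uniform word $x$ of length $h$ over $\Sigma=\{0,1\}^k$. Then $I$ is a function of $x$, and $L$ is a function of the prefix $x_{<j}$.

Each $\ba\in\mathcal L_{I,g}$ gives a vector of $k$ heights, those of the pairs $(p^{I,l},a_l)$. Let the message $\mu(x)$ be the list of these vectors, padded with zero vectors to length $\nu$. There are at most $\ell^{k\nu}\leq2^{h/2}$ messages. Comparing, coordinate by coordinate, a vector from the message with the height vector of some $\bb\in\mathcal L_{L,g}$ produces a letter of $\Sigma$. In this way we obtain a set $G(\mu(x),x_{<j})$ of at most $\nu^2$ letters, which contains $x_j$ whenever $(*)$ holds.

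By Lemma \ref{lemma:guessing}, the probability over $x$ that $(*)$ holds for at least $\eta h$ levels $j$ is at most
\[ 2^{h/2}\cdot2^h\,(\nu^22^{-k})^{\eta h}\leq2^{-h/2}\leq\eta. \]
So on a run without a long chain, $(*)$ has probability at most $2\eta$ over the test. Together with \eqref{eq:long-chain}, this yields $3\eta\leq Ne^{-\ell}+2\eta$, which is \eqref{eq:goal}. \qed

\section{Proof of Proposition \ref{proposition:ordering}}\label{section:ordering-proof}

Say that $q$ belongs to Bob. If Alice starts learning $a$ before Bob has learnt $b$, she has to bet on the value of $b$. We show that during the entire run she can bet on only a few values, and that Bob is unlikely to obtain any of them.

Introduce the truncated running maximum $\hat p_t(a)=\min(1,\max_{s\leq t}p_s(a))$, and define $\hat p^\lambda_t$ likewise. By the maximal inequality,
\[ \E\hat p_T(a)\leq\int_0^1\min\Big(1,\frac1{mu}\Big)\,\mathrm du=\frac{1+\log m}m\leq\frac{2\log m}m, \]
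and the same bound holds for $\hat p^\lambda_T(a)$. Hence the event
\[ \mathcal G=\big\{\|\hat p_T\|_1\leq W\ \text{ and }\ \E_\lambda\|\hat p^\lambda_T\|_1\leq W\big\} \]
has probability at least $1-2/K$. Define
\[ f_t(a)=\sqrt{\hat p_t(a)}\ \one_{\{\sigma(p,a)\leq t\}},\qquad g_t(b)=\E_\lambda\sum_af_t(a)\sqrt{\hat p^\lambda_t(a+\lambda b)},\qquad X_t=\{b:g_t(b)>K^{-3}\}. \]
The set $X_t$ represents Alice's bets. It is adapted, it increases with $t$, and it does not change during Bob's moves.

\emph{Step 1: on $\mathcal G$, we have $|X_T|\leq2W^2K^6$.} Let $f=f_T$. We have $\|f\|_2^2\leq W$. The support of $f$ has at most $Wm/\Theta$ elements, so $\|f\|_1^2\leq W^2m/\Theta$. If $z\neq0$ and $\chi$ is a nontrivial character, then $\lambda\mapsto\chi(\lambda z)$ is also nontrivial. Parseval's identity and \eqref{eq:bias} thus give, for $z\neq0$,
\[ \E_\lambda\sum_af(a)f(a+\lambda z)\leq\frac{\|f\|_1^2}m+\frac{\|f\|_2^2}\Theta\leq\frac{2W^2}\Theta. \]
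Suppose that $X=X_T$ is nonempty. By the Cauchy--Schwarz inequality, and then by expanding the square,
\[ K^{-6}\leq\Big(\frac1{|X|}\sum_{b\in X}g_T(b)\Big)^2\leq W\,\E_\lambda\Big\|\frac1{|X|}\sum_{b\in X}f(\cdot-\lambda b)\Big\|_2^2\leq\frac{W^2}{|X|}+\frac{2W^3}\Theta. \]
The last term equals $K^{-8}/2$, and the claim follows.

\emph{Step 2: early bets are lost.} Write $\tau_b=\tau(q,b)$, and let $t_b$ be the first time at which $b\in X_t$. Call $b$ \emph{early} if $t_b<\tau_b$ and $|X_{t_b}|\leq2W^2K^6$. This property is determined at time $t_b$. Since the sets $X_t$ increase, there are at most $2W^2K^6$ early elements. By optional stopping,
\[ \E\sum_{b\text{ early}}q_T(b)=\E\sum_{b\text{ early}}q_{t_b}(b)\leq\frac{2W^2K^6}\Theta\leq K^{-2}. \]
So the probability that $(q,b)$ is present for some early $b$ is at most $1/K$.

\emph{Step 3: without a bet, the relation fails.} Call $(a,b)$ \emph{inverted} if $\sigma(p,a)\leq\tau_b\leq T$ and $b\notin X_{\tau_b}$. This property is determined at time $\tau_b$. The process
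\[ V^\lambda_t(a,b)=q_t(b)\min\big(1,\,p_t(a),\,p^\lambda_t(a+\lambda b)\big) \]
is the minimum of three martingales, because $q$ belongs to Bob and $p,p^\lambda$ to Alice. It is therefore a supermartingale. It is also bounded by $q_t(b)\sqrt{\hat p_t(a)\hat p^\lambda_t(a+\lambda b)}$. Optional stopping at the times $\tau_b$ gives
\[ \E\E_\lambda\sum_{(a,b)\text{ inverted}}V^\lambda_T(a,b)\leq\E\sum_{b\,:\,\tau_b\leq T,\ b\notin X_{\tau_b}}q_{\tau_b}(b)\,g_{\tau_b}(b)\leq K^{-3}\sum_b\E q_{\min(\tau_b,T)}(b)=K^{-3}. \]
If $(q,b)$, $(p,a)$ and $(p^\lambda,a+\lambda b)$ are present, then $V^\lambda_T(a,b)\geq K^{-2}$. The probability that this happens for some inverted $(a,b)$ is thus at most $1/K$.

\emph{Conclusion.} Discard $\mathcal G^c$ and the exceptional events of Steps 2 and 3, which have total probability at most $4/K$. Suppose that the three pairs are present but that $(q,b)\prec(p,a)$ fails. Since $K\leq\Theta$, both $\tau_b$ and $\tau(p,a)$ are at most $T$. Hence $\sigma(p,a)\leq\tau_b$. By Step 3, $(a,b)$ is not inverted, so $b\in X_{\tau_b}$. The move from time $\tau_b-1$ to time $\tau_b$ changes $q$, so it is Bob's, and $X_{\tau_b}=X_{\tau_b-1}$. Therefore $t_b<\tau_b$, and $b$ is early by Step 1. This contradicts Step 2. \qed

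\section{Proof of the upper bounds}\label{section:upper}

\subsection{The upper bound in Theorem \ref{theorem:main}}

Splitting outcomes can only increase the norm. By keeping the leaves separate and adding one move for each party, we may assume that the elements of $\M$ are $t_x\ketbra{\psi_x}{\psi_x}\otimes\ketbra{\phi_x}{\phi_x}$, with unit vectors $\psi_x,\phi_x$ and $\sum t_x=d^2$.

For $0<\theta<1$, partition the unit sphere of $\C^d$ into at most $(C/\theta)^{2d}$ cells of diameter at most $\theta$. Merge the outcomes for which $(\psi_x,\phi_x)$ lies in the same pair of cells, and call the result $\M_1$. Within one class, the numbers $\bra{\psi_x\otimes\phi_x}\Delta\ket{\psi_x\otimes\phi_x}$ differ by at most $4\theta\|\Delta\|_\infty$. Either they all have the same sign, or they all have modulus at most $4\theta\|\Delta\|_\infty$. Hence
\[ \|\Delta\|_{\M_1}\geq\|\Delta\|_{\M}-4\theta d^2\|\Delta\|_\infty. \]
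By \cite[Proposition 5.2 and Theorem 5.3]{AL}, there is a local POVM $\M_0$ with at most $Cd^4$ outcomes such that $\|\Delta\|_{\M_0}\geq c\|\Delta\|_2\geq c\|\Delta\|_\infty$. Take $\theta=c(1-\kappa)/(4d^2)$. Performing $\M_1$ with probability $\kappa$ and $\M_0$ otherwise, with distinct outcomes, gives an LOCC POVM which $\kappa$-dominates $\M$. It has at most $(C/\theta)^{4d}+Cd^4$ outcomes. This is at most $\exp(Cd\log d)$ when $d\geq1/(1-\kappa)$. \qed

\subsection{Proof of Theorem \ref{theorem:rounds}(i)}

The first round is treated by the following theorem of Jambulapati, Lee, Liu and Sidford.

\begin{theorem}[{\cite[Theorem 1.1]{JLLS}}]\label{theorem:JLLS}
Let $(\|\cdot\|_i)$ be a finite family of seminorms on $\R^n$, with $n\geq2$, and let $0<\e<1$. There are weights $t_i\geq0$, of which at most $C\e^{-2}n\log(n/\e)(\log n)^{5/2}$ are nonzero, such that
\[ (1-\e)\sum_i\|\cdot\|_i\leq\sum_it_i\|\cdot\|_i\leq(1+\e)\sum_i\|\cdot\|_i. \]
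\end{theorem}

The other rounds are treated by operator sampling, as in measurement compression \cite{AW,Winter}.

\begin{lemma}\label{lemma:thinning}
Let $E=\sum_yE_y$ be a finite sum of nonzero positive operators on $\C^d$. Let $0<\theta<1$ and $D=\lceil48\theta^{-2}d\log(2d/\theta)\rceil$. There are random coefficients $c_y\geq0$, defined on a finite probability space, such that at most $D$ of them are nonzero, $\sum_yc_yE_y\leq E$, and $\E c_y\geq1-\theta$ for every $y$.
\end{lemma}

\begin{proof}
Restricting to the support of $E$ and conjugating by $E^{-1/2}$, we may assume that $E=\Id$ in dimension $d'\leq d$. Sample $y_1,\dots,y_D$ independently from the law $\pi_y=\tr E_y/d'$. The operators $X_l=E_{y_l}/\pi_{y_l}$ have mean $\Id$ and satisfy $0\leq X_l\leq d\,\Id$. Let $\mathcal G$ be the event that $\|\sum_lX_l\|_\infty\leq(1+\theta/2)D$, and set
\[ c_y=\frac{|\{l:y_l=y\}|}{(1+\theta/2)D\pi_y}\ \one_{\mathcal G}. \]
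Then $\sum c_yE_y\leq\Id$ and $\E c_y=\P(\mathcal G\mid y_1=y)/(1+\theta/2)$. By the matrix Chernoff inequality \cite{AW,Tropp},
\[ \P\big(\|X_2+\dots+X_D\|_\infty>(1+\theta/4)D\big)\leq d\exp\Big(-\frac{\theta^2D}{48d}\Big)\leq\frac\theta2. \]
Since $\|X_1\|_\infty\leq d\leq\theta D/4$, we get $\P(\mathcal G\mid y_1=y)\geq1-\theta/2$, and so $\E c_y\geq1-\theta$.
\end{proof}

Let $\M$ be an $r$-round LOCC POVM. We may assume that no leaves are merged and that the root belongs to Alice. Apply Lemma \ref{lemma:thinning} with $\theta=\e/(2r)$, independently at every internal node other than the root, and let $\omega$ denote all the random choices. For a leaf $x$, let $c_\omega(x)$ be the product of the coefficients along the path to $x$. By independence, $\E c_\omega(x)\geq1-\e/2$. For a child $y$ of the root, set
\[ \|\Delta\|_{y,\omega}=\sum_xc_\omega(x)\,|\tr(\Delta\,(E_x\otimes F_x))|, \]
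where $x$ runs over the leaves of the subtree rooted at $y$. This sum has at most $D^{r-1}$ nonzero coefficients, and
\[ \sum_{y,\omega}\P(\omega)\|\cdot\|_{y,\omega}\geq(1-\e/2)\|\cdot\|_{\M}. \]

Apply Theorem \ref{theorem:JLLS}, with accuracy $\e/4$, to the seminorms
\[ (\Delta,S)\mapsto\P(\omega)\big(\|\Delta\|_{y,\omega}+|\tr(SE_y)|\big), \]
where $S$ is Hermitian on $\C^d$. The underlying space has dimension $d^4+d^2$. Multiply the resulting weights by $\P(\omega)/(1+\e/4)$, and call them $t_{y,\omega}$. Taking $\Delta=0$ and $S$ a rank-one projection shows that $\sum t_{y,\omega}E_y\leq\Id$. Taking $S=0$ shows that
\[ \sum_{y,\omega}t_{y,\omega}\|\cdot\|_{y,\omega}\geq\frac{1-\e/4}{1+\e/4}\,(1-\e/2)\|\cdot\|_{\M}\geq(1-\e)\|\cdot\|_{\M}. \]

In the new protocol, Alice's first move has operators $t_{y,\omega}E_y$. After the result $(y,\omega)$, the parties follow the subtree rooted at $y$, each party's operator being multiplied by the coefficients of its own moves. At every node, the children's operators sum to at most the parent's operator. We add the difference, when it is nonzero, as an extra leaf, and merge all extra leaves into one outcome. The result is an $r$-round LOCC POVM which $(1-\e)$-dominates $\M$. Its number of outcomes is at most
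\[ 1+C\e^{-2}d^4\log^4(2d/\e)\,D^{r-1}\leq(\e^{-1}r\log d)^{Cr}\,d^{r+3}, \]
as claimed. \qed

\end{document}
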